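# A Short Proof of the Convergence of Bounded ADMM Sequences for Nonseparable Nonconvex Problems under the Kurdyka-Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Han and Wu studied the alternating direction method of multipliers (ADMM) for a linearly constrained problem whose objective consists of a semiconvex term, a smooth term and a smooth coupling term. Under Lipschitz and rank conditions and an explicit lower bound on the penalty parameter, they showed that every bounded ADMM sequence has finite length and converges to a critical point, provided that the augmented Lagrangian is a Kurdyka-Łojasiewicz (KL) function. We give a short, self-contained proof of this theorem for the same range of the penalty parameter. Only the steps longer than half of the preceding step need to be summed. Their sum is finite near every point, and hence finite by compactness. This replaces both the uniformized KL property and the induction that confines the iterates to a neighborhood of a cluster point.

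**Key words:** *alternating direction method of multipliers, Kurdyka-Łojasiewicz inequality, nonconvex optimization, finite length*

**Mathematics Subject Classification:** *90C26, 65K10, 49J52*

## 1 Introduction

This paper is concerned with the problem

$$\min\ f_1(x)+f_2(y)+H(x,y)\qquad \text{s.t.}\quad Ax+y=b. \tag{1.1}$$

Here $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $f_2:\mathbb R^m\to\mathbb R$ and $H:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. For $\beta>0$ and $w=(x,y,\lambda)$, we write the augmented Lagrangian as $\mathcal L_\beta(w):=f_1(x)+S(w)$, with smooth part

$$S(w):=f_2(y)+H(x,y)-\lambda^T(Ax+y-b)+\frac\beta2\|Ax+y-b\|^2. \tag{1.2}$$

From an arbitrary $w^0$, the ADMM [10, 11] produces the points $w^k=(x^k,y^k,\lambda^k)$ by

$$\begin{cases}
x^{k+1}\in\operatorname{argmin}_x\ \mathcal L_\beta(x,y^k,\lambda^k),\\
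y^{k+1}\in\operatorname{argmin}_y\ \mathcal L_\beta(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+y^{k+1}-b).
\end{cases}\tag{1.3}$$

Convex problems with a quadratic coupling term were treated by Chen et al. [8], and several nonconvex models by Hong, Luo and Razaviyayn [13] and by Li and Pong [15]. For (1.1), Guo, Han and Wu [12, Theorem 3.6] proved that a bounded sequence generated by (1.3) has finite length and converges to a critical point of $\mathcal L_\beta$. They require that $\mathcal L_\beta$ be a KL function, $f_1$ be semiconvex, $A$ have full column rank, the gradients satisfy Lipschitz conditions, and $\beta$ exceed an explicit threshold (see Assumption 3.1).

With $s_k:=\|w^{k+1}-w^k\|$, the usual proofs of such results rest on an inequality of the form

$$2s_k\le s_{k-1}+\text{(a telescoping term)}. \tag{1.4}$$

It is available only where the KL inequality holds. Since it links consecutive steps, it is summed over an unbroken run of indices. One must therefore show that a single KL inequality applies to *all* late iterates. There are two established ways to do this.

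- *Capture.* One chooses an iterate sufficiently close to a cluster point, in position and in value, and proves by induction that the sequence never leaves a neighborhood of that point. This is the method of Attouch, Bolte and Svaiter [4]; see also [5, 9, 15].
- *Uniformization.* One shows that the cluster set is compact, attracts the sequence and lies in a level set. One then constructs a single desingularizing function valid on a tube around it. This is the method of Bolte, Sabach and Teboulle [6], which [12] follows; see also [7].

Our proof needs neither. We remove the link between consecutive steps *before* using the KL inequality, by discarding every step with $s_k\le s_{k-1}/2$. Near a cluster point, each remaining step is bounded by a telescoping term alone, and such bounds can be added over any set of indices. It then does not matter how often the sequence leaves a neighborhood and returns, or that different neighborhoods have different desingularizing functions.

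This local summation is our contribution; we have not seen it used for descent sequences. The other ingredients are known. The two estimates in Lemma 3.3 are those of [12], derived here from strong convexity of the subproblems as in [13]. Lemma 3.4 is the standard continuity argument of [4, 6, 12]. The distinction between long and short steps comes from Attouch and Bolte [2] and also appears in [5]; there it serves to derive an inequality of type (1.4). Bounding length by the decrease of a desingularized function is Łojasiewicz's idea; see [14] for trajectories and [1] for sequences.

Section 2 lists the definitions and textbook facts that we use. Section 3 contains the whole proof. Section 4 treats more than two blocks, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and $d(u,C)$ is the distance from a point $u$ to a set $C$. For a proper lower semicontinuous function $f$, we denote by $\partial f$ the limiting subdifferential, and we call $u$ *critical* if $0\in\partial f(u)$. We use three basic rules [16, Chapters 8 and 10]. First, minimizers are critical. Second, adding a $C^1$ function shifts the subdifferential by its gradient, so that

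$$\partial\mathcal L_\beta(w)=\big(\partial f_1(x)\times\{0\}\times\{0\}\big)+\nabla S(w). \tag{2.1}$$

Third,

$$u^j\to u,\quad f(u^j)\to f(u)\in\mathbb R,\quad d(0,\partial f(u^j))\to0\quad\Longrightarrow\quad 0\in\partial f(u). \tag{2.2}$$

By (2.1), $w$ is critical for $\mathcal L_\beta$ exactly when

$$A^T\lambda-\nabla_xH(x,y)\in\partial f_1(x),\qquad \lambda=\nabla f_2(y)+\nabla_yH(x,y),\qquad Ax+y=b,$$

which is the notion used in [12].

**Definition 2.1** ([3])**.** A proper lower semicontinuous function $f$ is a *KL function* if every $u^*$ with $\partial f(u^*)\ne\emptyset$ admits an open neighborhood $U$, a number $\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$\varphi'\big(f(u)-f(u^*)\big)\,d(0,\partial f(u))\ge1\quad\text{whenever } u\in U\text{ and }0<f(u)-f(u^*)<\eta. \tag{2.3}$$

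**Definition 2.2.** For $\sigma\in\mathbb R$, a proper function $h$ is *$\sigma$-convex* if $h-\frac\sigma2\|\cdot\|^2$ is convex. It is *semiconvex with constant $\omega\ge0$* if it is $(-\omega)$-convex.

The moduli $\sigma$ add when functions are added, and a function with an $L$-Lipschitz gradient is $(-L)$-convex. If $\bar u$ minimizes a $\sigma$-convex function $h$ with $\sigma>0$, then

$$h(u)-h(\bar u)\ge\frac\sigma2\|u-\bar u\|^2\quad\text{for all }u. \tag{2.4}$$

## 3 Convergence

Throughout this section, $\{w^k\}$ is generated by (1.3) and $s_k:=\|w^{k+1}-w^k\|$.

**Assumption 3.1.** *The function $f_1$ is semiconvex with constant $\omega$, the gradient $\nabla f_2$ is $L_1$-Lipschitz, and:*

(i) *for every $k\ge1$, $\nabla_yH(x^k,\cdot)$ is $L_2$-Lipschitz and $\nabla_xH(\cdot,y^k)$ is $L_3$-Lipschitz;*

(ii) *$\nabla H$ is Lipschitz on bounded sets, and $M$ is a Lipschitz constant for it on a set containing the points $(x^k,y^k)$;*

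(iii) *$A^TA\succeq\mu I$ with $\mu>0$;*

(iv) *the penalty parameter satisfies*

$$\beta>\max\left\{\frac{L_3+\omega+\sqrt{(L_3+\omega)^2+16\mu M^2}}{2\mu},\ \frac{L_1+L_2+\sqrt{(L_1+L_2)^2+16(L_1^2+M^2)}}{2}\right\}.$$

Each entry of the maximum is the larger root of a quadratic in $\beta$, and (iv) is equivalent to

$$\sigma_1:=\beta\mu-L_3-\omega>\frac{4M^2}{\beta},\qquad \sigma_2:=\beta-L_1-L_2>\frac{4(L_1^2+M^2)}{\beta}. \tag{3.1}$$

**Remark 3.2.** This is Assumption 3.1 of [12] without the requirement that $f_1$, $f_2$ and $H$ be bounded below, which is not needed.

We first estimate the effect of one iteration. Note that $\mathcal L_\beta(w^k)$ is finite for $k\ge1$.

**Lemma 3.3.** *If Assumption 3.1 holds and $\{w^k\}$ is bounded, there are $\delta,\zeta>0$ such that, for all $k\ge1$,*

$$\mathcal L_\beta(w^k)-\mathcal L_\beta(w^{k+1})\ge\delta s_k^2, \tag{3.2}$$

$$d(0,\partial\mathcal L_\beta(w^{k+1}))\le\zeta s_k. \tag{3.3}$$

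*Proof.* Write $(\Delta x,\Delta y,\Delta\lambda):=w^{k+1}-w^k$. The two subproblems in (1.3) are $\sigma_1$-convex and $\sigma_2$-convex, respectively, and the multiplier update raises $\mathcal L_\beta$ by $\|\Delta\lambda\|^2/\beta$. By (2.4),

$$\mathcal L_\beta(w^k)-\mathcal L_\beta(w^{k+1})\ge\frac{\sigma_1}2\|\Delta x\|^2+\frac{\sigma_2}2\|\Delta y\|^2-\frac1\beta\|\Delta\lambda\|^2. \tag{3.4}$$

Optimality in the $y$-subproblem gives $\lambda^j=\nabla f_2(y^j)+\nabla_yH(x^j,y^j)$ for all $j\ge1$, whence

$$\|\Delta\lambda\|^2\le2M^2\|\Delta x\|^2+2(L_1^2+M^2)\|\Delta y\|^2. \tag{3.5}$$

By (3.5) and (3.1), the right side of (3.4) is at least a fixed positive multiple of $\|\Delta x\|^2+\|\Delta y\|^2$. By (3.5) again, the latter sum is at least $s_k^2/(1+2L_1^2+2M^2)$. This proves (3.2).

Optimality in the $x$-subproblem gives $-\nabla_xS(x^{k+1},y^k,\lambda^k)\in\partial f_1(x^{k+1})$. Together with (2.1), the formula for $\lambda^{k+1}$ above and the multiplier update, this yields

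$$\Big(\nabla_xS(w^{k+1})-\nabla_xS(x^{k+1},y^k,\lambda^k),\ -\Delta\lambda,\ \Delta\lambda/\beta\Big)\in\partial\mathcal L_\beta(w^{k+1}). \tag{3.6}$$

Since $\nabla S$ is Lipschitz on bounded sets, (3.3) follows. □

**Lemma 3.4.** *Under the hypotheses of Lemma 3.3, every cluster point $w^*$ of $\{w^k\}$ is critical, and $\mathcal L_\beta(w^k)\to\mathcal L_\beta(w^*)$.*

*Proof.* Let $w^{k_j}\to w^*$. By (3.2) and lower semicontinuity, $\mathcal L_\beta(w^k)$ decreases for $k\ge1$ to a limit $\ell\ge\mathcal L_\beta(w^*)>-\infty$. Hence $s_k\to0$. The definition of $x^k$ gives

$$f_1(x^k)+S(x^k,y^{k-1},\lambda^{k-1})\le f_1(x^*)+S(x^*,y^{k-1},\lambda^{k-1}).$$

Along $k=k_j$, both values of $S$ tend to $S(w^*)$. Thus $\limsup_j f_1(x^{k_j})\le f_1(x^*)$, and so $\ell=\mathcal L_\beta(w^*)$. Now (3.3) and (2.2) show that $w^*$ is critical. □

We come to the main theorem of [12].

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, $\{w^k\}$ is bounded and $\mathcal L_\beta$ is a KL function. Then*

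$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<+\infty,$$

*and $\{w^k\}$ converges to a critical point of $\mathcal L_\beta$.*

*Proof.* Let $K:=\{k\ge2: s_k>s_{k-1}/2\}$ index the long steps. We claim that every point $w^*$ of the space has an open neighborhood $U$ with

$$\sum_{k\in K,\ w^k\in U}s_k<+\infty. \tag{3.7}$$

If $w^*$ is not a cluster point, choose $U$ so that the sum has finitely many terms. Otherwise, by Lemma 3.4, $w^*$ is critical and $r_k:=\mathcal L_\beta(w^k)-\mathcal L_\beta(w^*)$ decreases to $0$. Take $U,\eta,\varphi$ from Definition 2.1 at $w^*$, and take $k_0\ge2$ with $r_{k_0}<\eta$.

Let $k\ge k_0$ be an index occurring in (3.7). Then $s_k>0$, so $r_k>0$ by (3.2). Moreover, $d(0,\partial\mathcal L_\beta(w^k))\le\zeta s_{k-1}\le2\zeta s_k$ by (3.3). Concavity, (3.2) and (2.3) give, in turn,

$$\varphi(r_k)-\varphi(r_{k+1})\ \ge\ \varphi'(r_k)(r_k-r_{k+1})\ \ge\ \delta\,\varphi'(r_k)\,s_k^2\ \ge\ \frac{\delta}{2\zeta}\,s_k.$$

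The differences on the left are nonnegative for *all* $k\ge k_0$, and their total is $\varphi(r_{k_0})$. This proves (3.7).

Finitely many of these neighborhoods cover the compact closure of $\{w^k\}$, so $\sum_{k\in K}s_k<+\infty$. Every other step with $k\ge2$ satisfies $s_k\le s_{k-1}/2$. Therefore, for every $N\ge2$,

$$\sum_{k=2}^Ns_k\le\frac12\sum_{k=2}^Ns_{k-1}+\sum_{k\in K}s_k,\qquad\text{and so}\qquad \sum_{k=2}^Ns_k\le s_1+2\sum_{k\in K}s_k.$$

Thus $\{w^k\}$ has finite length and converges. Its limit is critical by Lemma 3.4. □

**Remark 3.6.** The uniformized KL property of [6] is also obtained from a finite cover. There, the local inequalities must be merged into one, and the iterates must be shown to lie eventually in the region where it holds. Here we only add finitely many finite sums. The customary separate treatment of the case $r_k=0$ also disappears, because a long step is nonzero. The capture method of [4] has the advantage of needing the KL inequality at only one cluster point. This makes no difference for Theorem 3.5, in which $\mathcal L_\beta$ is a KL function.

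## 4 Extensions

The proof of Theorem 3.5 uses the algorithm only through Lemmas 3.3 and 3.4, so it carries over to more blocks. Let $x=(x_1,\dots,x_q)$, and suppose that in (1.1)

$$f_1(x)=\sum_{i=1}^qg_i(x_i),\qquad Ax=\sum_{i=1}^qA_ix_i.$$

The *multi-block ADMM* replaces the $x$-step of (1.3) by successive minimizations of $\mathcal L_\beta$ over $x_1,\dots,x_q$. A result of this kind is stated in [12, Theorem 4.1], with the proof omitted and the conditions on $\beta$ and $A_i$ unspecified. We prove the following explicit version.

**Theorem 4.1.** *For each $i$, let $g_i$ be proper, lower semicontinuous and semiconvex with constant $\omega$, and let $A_i^TA_i\succeq\mu I$ with $\mu>0$. Let $\nabla f_2$ be $L_1$-Lipschitz. Uniformly in the other variables, let $\nabla_yH$ be $L_2$-Lipschitz in $y$ and each $\nabla_{x_i}H$ be $L_3$-Lipschitz in $x_i$. Let $\{w^k\}$ be a bounded sequence generated by the multi-block ADMM for which (ii) and (iv) of Assumption 3.1 hold. If $\mathcal L_\beta$ is a KL function, then $\{w^k\}$ has finite length and converges to a critical point of $\mathcal L_\beta$.*

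*Proof.* Each $x_i$-subproblem is $\sigma_1$-convex, so adding the decreases gives (3.4). Inequality (3.5) is unchanged, and (3.2) follows.

Let $z_i^k$ be the point reached just after $x_i$ is updated on the way from $w^k$ to $w^{k+1}$. Then $\|z_i^k-w^{k+1}\|\le s_k$ and $-\nabla_{x_i}S(z_i^k)\in\partial g_i(x_i^{k+1})$. Since $\partial f_1(x)=\prod_i\partial g_i(x_i)$ [16, Proposition 10.5], inclusion (3.6) holds with $x_i$-component $\nabla_{x_i}S(w^{k+1})-\nabla_{x_i}S(z_i^k)$. This gives (3.3).

In the proof of Lemma 3.4, comparing $x_i^{k_j}$ with $x_i^*$ in the $i$th subproblem gives $\limsup_jg_i(x_i^{k_j})\le g_i(x_i^*)$. Summing over $i$ gives the required inequality for $f_1$. Both lemmas therefore hold, and the proof of Theorem 3.5 applies word for word. □

## 5 Conclusions

Under Assumption 3.1 and the KL property of $\mathcal L_\beta$, the long steps of a bounded ADMM sequence are summable near every point, and they control the total length. This yields the convergence theorem of Guo, Han and Wu for their full range of the penalty parameter, without a capture induction, a uniformized KL inequality or an abstract convergence theorem. The same argument applies to any bounded sequence that satisfies the conclusions of Lemmas 3.3 and 3.4 for a KL function.
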